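# On the Sharp Babel Function Bounds for Weighted Basis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when Weighted Basis Pursuit recovers an $m$-term representation over a redundant dictionary. Divorra Escoda, Granai and Vandergheynst proved recovery under $\mu_1^w(m)+\mu_1^w(m-1)<1-\epsilon_{max}$, where $\mu_1^w$ is the Weighted Babel function. We replace this hypothesis by a strictly more general family of conditions, which also give stability under noise. One member of the family is $2\mu_1^w(2m-1)<1-\epsilon_{max}+\min_i w_i^2$. Without weights it becomes $\mu_1(2m-1)<1$, so the classical condition for uniqueness of the sparsest representation already makes Basis Pursuit succeed. This improves Tropp's condition and is optimal for every Babel function. Matching counterexamples are also given for the weighted bounds. In our examples the earlier theorem guarantees at most two atoms, while the new one guarantees order $\sqrt n$ atoms in dimension $n$.

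**Index Terms**

Sparse Representations, Weighted Basis Pursuit, Babel Function, Null Space Property, *A Priori* Knowledge.

## I. Introduction

Let $\mathcal D=\{g_j\}_{j\in\Omega}$ be a family of $d$ unit vectors in $\mathbb R^n$, with synthesis matrix $D$. We are given a signal

$$f=\sum_{\gamma\in\Gamma}b_\gamma g_\gamma,\qquad 1\le|\Gamma|\le m, \tag{1}$$

and wish to find its coefficients. Prior knowledge is expressed by a diagonal matrix $W$ with entries $w_i\in(0,1]$, large for the atoms that are expected to occur. Weighted Basis Pursuit (WBP) solves

$$\min_{\mathbf b}\|W^{-1}\mathbf b\|_1\quad\text{s.t.}\quad D\mathbf b=f. \tag{2}$$

The choice $W=I$ gives Basis Pursuit (BP) [4]. We say that WBP *recovers* $\Gamma$ if every $\mathbf b$ supported in $\Gamma$ is the only solution of (2) for $f=D\mathbf b$.

The main theorem of Divorra Escoda, Granai and Vandergheynst [1] gives one coherence condition for both WBP and weighted greedy algorithms. Its proof passes through an Exact Recovery Condition that serves both families. We analyze (2) directly and obtain guarantees that remain valid where that condition fails.

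The contributions are the following:

- A null space inequality for weighted dictionaries (Lemma 2).
- A family of exact and stable recovery conditions for WBP that strictly extends the condition of [1] (Theorem 2).
- Recovery by BP under the uniqueness condition $\mu_1(2m-1)<1$ (Corollary 3), and an extension that uses each individual weight (Theorem 3).
- Counterexamples showing in which sense these bounds are final (Theorem 4).

The improvement concerns the convex program. Section IV-C shows that greedy algorithms can fail under the new conditions.

## II. Known Bounds for the Recovery of Sparse Representations

Write $\Phi=DW$, with columns $\phi_i=w_ig_i$, and $K=\Phi^T\Phi$. Put $A_{ij}=|K_{ij}|$ for $i\ne j$ and $A_{ii}=0$. For an integer $p\ge0$, the *Weighted Babel function* [1] is

$$\mu_1^w(p)\triangleq\max_{i\in\Omega}\ \max_{|\Lambda|\le p}\ \sum_{j\in\Lambda}A_{ij}. \tag{3}$$

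We extend it to real $p\ge0$ by linear interpolation. For $W=I$ it is Tropp's Babel function $\mu_1$ [2]. Let $\overline\Gamma=\Omega\setminus\Gamma$ and $\epsilon_{max}=\max_{\gamma\in\Gamma}(1-w_\gamma^2)$.

***Theorem 1*** *(Divorra Escoda, Granai and Vandergheynst [1, Thm. 4], with weakness factor one):* If

$$\mu_1^w(m)+\mu_1^w(m-1)<1-\epsilon_{max}, \tag{4}$$

then the Exact Recovery Condition (ERC) $\max_{j\notin\Gamma}\|\Phi_\Gamma^+\phi_j\|_1<1$ holds. Consequently WBP recovers $\Gamma$, and the weighted versions of Matching Pursuit (MP) and Orthogonal Matching Pursuit (OMP) select only atoms of $\Gamma$.

For $W=I$, condition (4) is $\mu_1(m)+\mu_1(m-1)<1$, from [2], [3]. This remains the standard Babel function guarantee for BP; see [7, Ch. 5] and the recent text [8, Thm. 5.10]. Uniqueness of $m$-term representations is known under the weaker hypothesis

$$\mu_1(2m-1)<1, \tag{5}$$

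see [5], [2]. The two conditions agree when $\mu_1$ is linear. They then reduce to the coherence bound $\mu_1(1)<1/(2m-1)$, which is sharp [12].

Other guarantees for BP do not reach (5). Li and Chen [9] obtain stable recovery under $\mu_1(m-1)+\mu_1(2m-1)<1$. Cai and Zhang [10] prove recovery under the restricted isometry conditions $\delta_{tm}<\sqrt{1-1/t}$, $t\ge4/3$. Since $\delta_p\le\mu_1(p-1)$, the case $t=2$ shows that $\mu_1(2m-1)<1/\sqrt2$ suffices. The constant $1/\sqrt2$ cannot be raised for $\delta_{2m}$ [11].

With *a priori* information, the closest later result is due to Herzet, Soussen, Idier and Gribonval [13]. They leave unpenalized a support estimate with $g$ correct and $\ell$ wrong atoms, and prove the sharp coherence condition

$$\mu_1(1)<\frac1{2m-g+\ell-1}. \tag{6}$$

Weighted $\ell_1$ minimization has also been analyzed through isometry constants and null space properties [14], [15], [16]. Those analyses, like the certificates of [17], use more information about the dictionary than its Babel function. Our optimality statements do not concern them.

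## III. Including *A Priori* Information: Influence on the Null Space

We use one number that does not appear in (4), namely the smallest weight. It is known as soon as $W$ is chosen.

***Definition 1:*** For real $k\ge1$, let

$$\tau\triangleq\min_{\gamma\in\Gamma}w_\gamma^2=1-\epsilon_{max},\qquad \sigma\triangleq\min_{i\in\Omega}w_i^2,\qquad \beta\triangleq\mu_1^w(m),\qquad s_k\triangleq\mu_1^w(m+k-1).$$

Whenever $s_k<\tau$, define

$$\rho_1\triangleq\frac{m\beta}{m\tau-(m-1)\beta},\qquad \rho_k\triangleq\max\left\{\frac{s_k-\sigma}{\tau-s_k},\ \frac{m\beta}{m(\tau-s_k)+k\beta}\right\}\quad(k>1). \tag{7}$$

Note that $0<\sigma\le\tau\le1$. The function $\mu_1^w$ need not be concave, but it has the following elementary properties.

***Lemma 1:***

(a) The function $\mu_1^w$ is nondecreasing, and $\mu_1^w(p)/p$ is nonincreasing on the positive integers.

(b) If $\pi\in[0,1]^\Omega$ and $\sum_{j\ne i}\pi_j\le p$, then $\sum_jA_{ij}\pi_j\le\mu_1^w(p)$.

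*Proof:* Let $R_i(p)$ be the sum of the $p$ largest entries of row $i$ of $A$, padded with zeros, and interpolate linearly. Each $R_i$ is nondecreasing and concave, with $R_i(0)=0$. At the integers $\mu_1^w=\max_iR_i$, which gives (a). By interpolation, $R_i\le\mu_1^w$ everywhere. The sum in (b) is largest when $\pi$ fills the largest entries first, so it is at most $R_i(p)$. ∎

The next lemma is the main step of the paper.

***Lemma 2:*** Let $k\ge1$ and $s_k<\tau$. Every $h\in\mathbb R^\Omega$ satisfies

$$\|h_\Gamma\|_1\le\rho_k\|h_{\overline\Gamma}\|_1+\frac{m+k}{\tau-s_k}\,\|Kh\|_\infty. \tag{8}$$

Estimating null vectors from the rows of the Gram matrix goes back to [5], [6]. The truncation in Step 1 below is related to the polytope decomposition of [10], which was applied to the Babel function in [9]. The multipliers in Step 2 are modeled on the classical Picone inequality.

*Proof:* Write $s=s_k$, $x_i=|h_i|$ and $e=\|Kh\|_\infty$. Let

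$$S=\{i\in\Gamma:x_i>0\},\qquad T=\{j\in\overline\Gamma:x_j>0\},\qquad X=\sum_{i\in S}x_i,\qquad Y=\sum_{j\in T}x_j.$$

All indices below range over $S\cup T$. Row $i$ of $Kh$ gives

$$w_i^2x_i\le\sum_jA_{ij}x_j+e. \tag{9}$$

*Step 1: truncation.* If $|T|<k$, put $t=0$. Otherwise choose $t>0$ such that

$$\sum_{j\in T}\min\{x_j/t,1\}=k.$$

Such a $t$ exists because the sum is continuous, equals $|T|$ for small $t$, and tends to zero as $t\to\infty$. When $k=1$ we can and do take $t=Y$.

Set $z_i=x_i$ on $S$ and $z_j=\max\{x_j,t\}$ on $T$, and let $\pi_i=x_i/z_i\in(0,1]$. In all cases,

$$\sum_{j\in T}\pi_j\le k,\qquad \sum_i\pi_i\le m+k,\qquad \sum_{j\in T}(x_j-t)_+=Y-kt\ge0. \tag{10}$$

If $\pi_i=1$, then $\sum_{j\ne i}\pi_j\le m+k-1$, and Lemma 1(b) gives $\sum_jA_{ij}\pi_j\le s$. Substituting $x_j=\pi_jz_j$ in (9), we obtain

$$(w_i^2-s)x_i\le\sum_jA_{ij}\pi_j(z_j-z_i)+e\qquad\text{whenever }\pi_i=1. \tag{11}$$

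*Step 2: multipliers.* Define

$$\theta=\frac{k\beta}{m(\tau-s)+k\beta}\in[0,1),\qquad y_i=\Big(1-\frac{\theta^2t}{z_i}\Big)_+\ \ (i\in S),\qquad y_j=1-\frac t{z_j}\ \ (j\in T).$$

All multipliers lie in $[0,1]$, and $y_i>0$ implies $\pi_i=1$. Hence $y_i=y_i\pi_i$ and $\sum_iy_i\le m+k$. Multiply (11) by $y_i$ and sum over $i$. By the symmetry of $A$,

$$\sum_i(w_i^2-s)x_iy_i\le\sum_{\{i,j\}}A_{ij}\pi_i\pi_j(y_i-y_j)(z_j-z_i)+(m+k)e, \tag{12}$$

where the sum on the right runs over unordered pairs.

*Step 3: the right side of (12).* Within $S$, and also within $T$, $y$ is a nondecreasing function of $z$. Pairs inside either set therefore contribute at most zero.

Now let $i\in S$ and $j\in T$. If $z_i<\theta^2t$, then $y_i=0\le y_j$ and $z_i\le t\le z_j$, so the contribution is again at most zero. Otherwise the arithmetic-geometric mean inequality gives

$$(y_i-y_j)(z_j-z_i)=t\Big(1+\theta^2-\frac{z_i}{z_j}-\theta^2\frac{z_j}{z_i}\Big)\le t(1-\theta)^2.$$

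For each $j\in T$ we have $\sum_{i\in S}A_{ij}\le\beta$. By (10), the right side of (12) is at most $k\beta t(1-\theta)^2+(m+k)e$.

*Step 4: the left side of (12).* We have $x_iy_i=(x_i-\theta^2t)_+$ on $S$ and $x_jy_j=(x_j-t)_+$ on $T$. Since $\tau>s$, the left side is at least

$$(\tau-s)(X-m\theta^2t)+(\sigma-s)(Y-kt).$$

Our choice of $\theta$ gives

$$m(\tau-s)\theta^2+k\beta(1-\theta)^2=\frac{m(\tau-s)\,k\beta}{m(\tau-s)+k\beta}.$$

Combining the two sides and dividing by $\tau-s$ yields

$$X\le\frac{s-\sigma}{\tau-s}\,(Y-kt)+\frac{m\beta}{m(\tau-s)+k\beta}\,kt+\frac{m+k}{\tau-s}\,e.$$

The numbers $Y-kt$ and $kt$ are nonnegative and add up to $Y$. This proves (8) for $k>1$. For $k=1$ we have $t=Y$ and $s=\beta$, so the first term vanishes and the second equals $\rho_1Y$. ∎

## IV. Improved Exact Recovery Bounds for Weighted BP

### A. Sufficient Conditions from the Weighted Babel Function

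***Theorem 2:*** Let $1\le|\Gamma|\le m$. Suppose that for some real $k\in[1,m]$,

$$\mu_1^w(m+k-1)+\Big(1-\frac km\Big)\mu_1^w(m)<1-\epsilon_{max} \tag{13}$$

and, unless $k=1$,

$$2\mu_1^w(m+k-1)<1-\epsilon_{max}+\sigma. \tag{14}$$

Then $\rho_k<1$ and WBP recovers $\Gamma$.

Moreover, let $\mathbf b\in\mathbb R^\Omega$ be any vector with $\|f-D\mathbf b\|_2\le\eta$, and let $\hat{\mathbf b}$ minimize $\|W^{-1}\mathbf b'\|_1$ subject to $\|f-D\mathbf b'\|_2\le\eta$. Then

$$\|W^{-1}(\hat{\mathbf b}-\mathbf b)\|_1\le\frac2{1-\rho_k}\left((1+\rho_k)\,\|(W^{-1}\mathbf b)_{\overline\Gamma}\|_1+\frac{2(m+k)}{\tau-s_k}\,\eta\right). \tag{15}$$

Putting $k=0$ in (13) gives exactly the earlier condition (4). By Lemma 1(a), the slope of $\mu_1^w$ on $[m-1,\infty)$ is at most $\beta/m$. Thus (13) becomes easier to satisfy as $k$ grows, while (14) tells how large a $k$ the smallest weight allows.

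*Proof:* Condition (13) gives $s_k<\tau$ and $m\beta<m(\tau-s_k)+k\beta$. Condition (14) reads $s_k-\sigma<\tau-s_k$. Hence $\rho_k<1$.

Let $h=W^{-1}(\hat{\mathbf b}-\mathbf b)$, and put

$$X=\|h_\Gamma\|_1,\qquad Y=\|h_{\overline\Gamma}\|_1,\qquad Z=\|(W^{-1}\mathbf b)_{\overline\Gamma}\|_1,\qquad E=\frac{2(m+k)\eta}{\tau-s_k}.$$

Since $\|\phi_i\|_2\le1$, we have $\|Kh\|_\infty\le\|\Phi h\|_2\le2\eta$. Lemma 2 gives $X\le\rho_kY+E$. Minimality of $\hat{\mathbf b}$ and the triangle inequality give $Y\le X+2Z$. Therefore

$$Y\le\frac{E+2Z}{1-\rho_k},\qquad X+Y\le(1+\rho_k)Y+E\le\frac{2(1+\rho_k)Z+2E}{1-\rho_k}.$$

This is (15). Exact recovery is the case $\eta=Z=0$. ∎

***Corollary 1:*** Condition (4) implies the hypothesis of Theorem 2.

*Proof:* Take $k=1$, and use $\frac{m-1}m\mu_1^w(m)\le\mu_1^w(m-1)$ from Lemma 1(a). ∎

***Corollary 2:*** WBP recovers $\Gamma$ if

$$\mu_1^w(2m-1)<\max\left\{\frac{\tau+\sigma}2,\ \frac{m\tau}{2m-1}\right\}. \tag{16}$$

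*Proof:* If the first term is the maximum, take $k=m$ and use $\sigma\le\tau$. Otherwise take $k=1$ and use $\mu_1^w(m)\le\mu_1^w(2m-1)$. ∎

***Corollary 3:*** If $\mu_1(2m-1)<1$, then BP recovers every representation with at most $m$ terms, and (15) holds with $W=I$ and $k=m$.

*Proof:* Here $\tau=\sigma=1$ for every $\Gamma$, so (13) and (14) hold with $k=m$. ∎

### B. Sufficient Condition from the Individual Weights

The uniqueness bound (5) has a second weighted form, which combines the ordinary Babel function with the full list of weights. Consider

$$\min_{\mathbf b}\sum_i\omega_i|b_i|\quad\text{s.t.}\quad D\mathbf b=f, \tag{17}$$

with costs $\omega_i\ge0$. WBP is the case $\omega_i=1/w_i$.

***Definition 2:*** Let $|\Gamma|=m$. For $0\le k\le d-m$, let $C(k)$ be the sum of the $k$ smallest costs in $\overline\Gamma$, interpolated linearly. Let $k^*$ be the largest $k$ with $C(k)\le\sum_{\gamma\in\Gamma}\omega_\gamma$.

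***Theorem 3:*** If $\mu_1(m+k^*-1)<1$, then (17) recovers $\Gamma$.

Conversely, suppose that $k^*$ is a positive integer and $\mu_1(m+k^*-1)\ge1$. Then (17), with the same costs and the same $\Gamma$, fails for some dictionary whose Babel function is nowhere larger than $\mu_1$.

*Proof:* If recovery fails, the difference of two competing representations is a null vector $h\neq0$ of $D$ with $\sum_{\overline\Gamma}\omega_j|h_j|\le\sum_\Gamma\omega_i|h_i|$. Normalize it so that $\|h\|_\infty=1$. Filling the smallest costs first shows that

$$C(\|h_{\overline\Gamma}\|_1)\le\sum_{j\in\overline\Gamma}\omega_j|h_j|\le\sum_{\gamma\in\Gamma}\omega_\gamma.$$

Thus $\|h\|_1\le m+k^*$. At an index $i$ with $|h_i|=1$, the equation $\langle g_i,Dh\rangle=0$ and Lemma 1(b) give

$$1\le\sum_{j\ne i}|\langle g_i,g_j\rangle|\,|h_j|\le\mu_1(m+k^*-1),$$

contrary to the hypothesis.

For the converse, put $q=m+k^*-1$. Assign to $\Gamma$ and to the $k^*$ cheapest other indices the vertices of a regular simplex, with inner products $-1/q$. Take the remaining atoms orthonormal and orthogonal to the simplex. The resulting Babel function is $\min\{p,q\}/q$, which is at most $\mu_1(p)$ by Lemma 1(a). The vertices sum to zero, so $\sum_\Gamma g_\gamma$ has a second representation of cost $C(k^*)\le\sum_\Gamma\omega_\gamma$. ∎

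In the setting of [13], the cost is zero on the support estimate and one elsewhere, so $k^*\le m-g+\ell$. For $\ell_1$ minimization, Theorem 3 therefore relaxes (6) to

$$\mu_1(2m-g+\ell-1)<1.$$

### C. A Toy Example for MP and OMP

For no $k>1$ do (13) and (14) guarantee correct greedy selection. Fix $1<k\le m$ and

$$\frac1{2m-1}<a<\frac1{2m-k}.$$

Take $W=I$ and $m+1$ unit atoms with mutual inner products $-a$. They exist because $ma<1$. The Babel function is $a\min\{p,m\}$, so (13) and (14) hold. To make the dictionary redundant, add a large regular simplex in an orthogonal subspace. This leaves $\mu_1$ unchanged on $[0,2m]$.

Let $f$ be the sum of $m$ of the original atoms. Its correlation with each of them is $1-(m-1)a$. Its correlation with the remaining one has modulus $ma$, which is larger. Hence MP and OMP start with a wrong atom, and the ERC fails, while BP succeeds. In particular, Theorem 2 cannot be obtained by any estimate of the ERC.

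## V. Optimality of the Bounds

For integers $1\le k\le m$, define

$$\tau_k\triangleq s_k+\Big(1-\frac km\Big)\beta,\qquad \sigma_k\triangleq s_k-\Big(1-\frac km\Big)\beta.$$

Theorem 2 guarantees recovery whenever $\tau>\tau_k$ and $\sigma\ge\sigma_k$. We now give counterexamples on the other side of these points.

Call $(\mathcal D,W,\Gamma)$, with $|\Gamma|=m$, an *instance*, and call $(\mu_1^w,\tau,\sigma)$ its *data*. The data include the whole function $\mu_1^w$, but not $n$ or $d$. An instance *fails* if WBP does not recover $\Gamma$.

***Theorem 4:***

(a) If an instance has $\tau\le\mu_1^w(2m-1)$, then some instance with the same data fails. In the failing instance, one signal has two $m$-term representations with disjoint supports and equal weights.

(b) Suppose an instance has $\tau\le\tau_k$ and $\sigma\le\sigma_k$ for an integer $k\in[1,m]$, and $\mu_1^w$ is concave on $[m,m+k-1]$. Then some instance with the same data fails. The concavity assumption is automatic for $k\le2$.

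(c) For all $m\ge3$ and $0<\sigma\le\tau\le1$, there is a failing instance with these values of $\tau$ and $\sigma$ and with equality in (16).

The constructions rest on one lemma, whose proof is in the Appendix.

***Lemma 3:*** Let $K'$ be a symmetric matrix with diagonal entries in $(0,1]$ and nonpositive off-diagonal entries. Suppose that $K'h=0$ for a vector $h$ with positive entries, and that $\|h_{\Gamma'}\|_1=\|h_{\overline{\Gamma'}}\|_1$ for a set $\Gamma'$ of size $m$. Then $K'$ is the weighted Gram matrix of a failing instance with support $\Gamma'$.

Suppose in addition that $(\mu_1^w,\tau,\sigma)$ are the data of some instance, and that:

- the diagonal of $K'$ equals $\tau$ on $\Gamma'$ and is at least $\sigma$ elsewhere;
- the Weighted Babel function of $K'$ is nowhere larger than $\mu_1^w$.

Then some failing instance has exactly these data.

*Proof of Theorem 4:*

(a) Let $K'$ have size $2m$, diagonal entries $\tau$ and off-diagonal entries $-\tau/(2m-1)$. Take $h=(1,\dots,1)$ and any $\Gamma'$ of size $m$. By Lemma 1(a), the Weighted Babel function of $K'$ satisfies

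$$\frac{\tau\min\{p,2m-1\}}{2m-1}\le\mu_1^w(p).$$

Lemma 3 applies. The $2m$ new atoms sum to zero, which gives the two representations.

(b) By (a), we may assume $\tau>\mu_1^w(2m-1)\ge\beta$. This forces $m\ge2$. Put $\kappa=k/m$ and

$$q=\tau-\beta,\qquad r=(\sigma-\kappa\beta)_+.$$

The hypotheses give $0<q\le s_k-\kappa\beta$ and $r\le s_k-\beta$. In particular $r=0$ if $k=1$. Take disjoint index sets $\Gamma'$ and $J$ of sizes $m$ and $k$, and define $K'$ as follows:

| Position | Diagonal entry | Off-diagonal entry |
|---|---|---|
| within $\Gamma'$ | $\tau$ | $-q/(m-1)$ |
| within $J$ | $\kappa\beta+r$ | $-r/(k-1)$, if $k\ge2$ |
| between $\Gamma'$ and $J$ | | $-\beta/m$ |

The diagonal entry on $J$ is $\max\{\sigma,\kappa\beta\}\in[\sigma,\tau]$. Let $h=1$ on $\Gamma'$ and $h=1/\kappa$ on $J$. Both parts of $h$ have $\ell_1$ norm $m$. Also $K'h=0$, because

$$\tau-q-\frac{k\beta}{m\kappa}=0,\qquad \frac{(\kappa\beta+r)-r}{\kappa}-\beta=0.$$

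It remains to compare the Babel functions. Lemma 1(a) gives $s_k\le(m+k-1)\beta/m$. Hence every off-diagonal entry has modulus at most $\beta/m$. In a given row, let $R(p)$ be the sum of the $p$ largest off-diagonal moduli.

- For $p\le m$, we have $R(p)\le p\beta/m\le\mu_1^w(p)$.
- For $p\ge m+k-1$, $R(p)$ equals $\kappa\beta+q$ or $\beta+r$. Both are at most $s_k\le\mu_1^w(p)$.
- The sorted row begins with $k$ or $m$ copies of $\beta/m$, and its remaining entries are equal. So $R$ is affine on $[m,m+k-1]$, and concavity of $\mu_1^w$ gives $R\le\mu_1^w$ there.

Lemma 3 now applies.

(c) If $\sigma=\tau$, use the matrix from (a). Suppose next that $\tau/(2m-1)\le\sigma<\tau$, and let $s=(\tau+\sigma)/2$. Then $s$ is the right side of (16), and $m\tau/(2m-1)\le s<\tau$.

Use the indices $\{0,1,\dots,m\}$, with $\Gamma'=\{1,\dots,m\}$. Define two symmetric matrices with zero diagonal and unit row sums. The matrix $P_0$ has all off-diagonal entries $1/m$. The matrix $P_1$ has entry $1$ between indices $0$ and $1$, entry $1/(m-2)$ between distinct indices in $\{2,\dots,m\}$, and zeros elsewhere. For $u\in[0,1]$, put

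$$B=s\big((1-u)P_0+uP_1\big),\qquad x(u)=(\tau I-B_{\Gamma'\Gamma'})^{-1}B_{\Gamma'0}.$$

Since $s<\tau$, the Neumann series shows that $x(u)$ is well defined, continuous and nonnegative. Its entries are positive for $u<1$. At the endpoints,

$$\|x(0)\|_1=\frac{ms}{m\tau-(m-1)s}\ge1,\qquad \|x(1)\|_1=\frac s\tau<1.$$

Choose $u<1$ with $\|x(u)\|_1=1$, and let $h=(1,x(u))$. Then $(Bh)_i=\tau h_i$ on $\Gamma'$. The entries of $Bh$ sum to $s\|h\|_1=2s$, so $(Bh)_0=2s-\tau=\sigma$. Therefore

$$K'=\operatorname{diag}(\sigma,\tau,\dots,\tau)-B$$

annihilates $h$. By the first part of Lemma 3 it defines a failing instance. Its Weighted Babel function at $2m-1$ equals $s$.

Finally, if $\sigma<\tau/(2m-1)$, use this construction with $\tau/(2m-1)$ in place of $\sigma$, and add one orthogonal atom of weight $\sqrt\sigma$. ∎

***Corollary 4:*** Let $\varphi$ be the Babel function of some dictionary. BP recovers all $m$-term representations in all dictionaries with Babel function $\varphi$ if and only if $\varphi(2m-1)<1$. If this inequality fails, no other method recovers them all.

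*Proof:* Combine Corollary 3 with Theorem 4(a) for $\tau=\sigma=1$. Orthogonal atoms may be added first if the dictionary has fewer than $m$ atoms. ∎

Thus every valid condition for BP that depends only on $\mu_1$ and $m$ is contained in Corollary 3.

In the weighted case, Theorem 4(c) shows that the constant in (16) is exact for every range of weights when $m\ge3$. If the whole function $\mu_1^w$ is prescribed and is concave on $[m,2m-1]$, Theorems 2 and 4(b) meet at all $m$ points $(\tau_k,\sigma_k)$.

Between these points the gap in $\tau$ is at most $\beta/m$. To see this, suppose Theorem 2 does not apply. Then $\sigma\le\sigma_m$, so there is a least integer $k\ge1$ with $\sigma\le\sigma_k$. If $k=1$, then $\tau\le\tau_1$. Otherwise $\sigma>\sigma_{k-1}$, which forces $\tau\le\tau_{k-1}\le\tau_k+\beta/m$.

## VI. Examples

Let $N\ge16$ be a power of two. Let $\Psi$ be the union of the Dirac and normalized Hadamard bases of $\mathbb R^N$, and put $\nu=N^{-1/2}$. Each $\psi\in\Psi$ has correlation $\pm\nu$ with $N$ other atoms and is orthogonal to the rest.

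### A. A Coherent Dictionary without Weights

Take unit vectors $u_1,u_2\in\mathbb R^2$ with $\langle u_1,u_2\rangle=3/4$. The $4N$ atoms $\psi\otimes u_l$ in $\mathbb R^{2N}$ have

$$\mu_1(p)=\tfrac34+(p-1)\nu,\qquad 1\le p\le N.$$

Theorem 1 covers only $m=1$, whereas Corollary 3 covers every $m<1+\sqrt N/8$. For $N=2^{20}$ this means $m\le128$. The condition $\mu_1(2m-1)<1/\sqrt2$ never holds here. The higher-order conditions of [10] quoted in Section II, checked through $\delta_p\le\mu_1(p-1)$, reach about $m=30$.

### B. A Coherent Dictionary where Weights Are Needed

Take orthonormal $u_1,u_2\in\mathbb R^2$ and $u_3=(u_1+u_2)/\sqrt2$, and consider the $6N$ atoms $\psi\otimes u_l$. Let $\Gamma$ consist of atoms with $l\in\{1,2\}$. BP can already fail for two such atoms, since $u_1+2u_2=\sqrt2u_3+u_2$ and the second expansion is cheaper.

Give weight $2/5$ to the atoms with $l=3$ and weight one to the others. Then $\tau=1$ and $\sigma=0.16$. With $a=\sqrt2/5$, sorting the two types of rows of $K$ gives

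$$\mu_1^w(p)=\max\{a+(p-1)\nu,\ 2a+(p-2)a\nu\},\qquad 2\le p\le N.$$

Since $4a>1$, condition (4) fails for every $m\ge3$, whatever the value of $N$. Since $2a<(\tau+\sigma)/2$, Corollary 2 allows $m$ to grow in proportion to $\sqrt N$. For $N=2^{20}$ we obtain:

| Condition | Guaranteed number of atoms |
|---|---|
| Theorem 1 | 2 |
| Theorem 2, $k=1$ | 4 |
| Theorem 2, $k=m$ | 27 |
| Theorem 2, $k=12$ | 42 |

For the last line, $\mu_1^w(53)<0.5798$ and $\mu_1^w(42)<0.5768$. The left side of (13) is therefore below $0.992$, and that of (14) is below $1.16$. An intermediate value of $k$ can thus outperform both endpoints.

## VII. Conclusions

WBP succeeds well beyond the condition that it shares with greedy algorithms. The smallest weight controls how far the Weighted Babel guarantee extends. With equal weights it reaches the uniqueness bound $\mu_1(2m-1)<1$, which no method can improve using the Babel function alone. With unequal weights and $m\ge3$, the exact threshold for $\mu_1^w(2m-1)$ is given by (16).

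Two refinements remain open when the entire Weighted Babel function is prescribed. One is the gap of at most $\mu_1^w(m)/m$ between consecutive integer values of $k$. The other is the optimality of the intermediate conditions when this function is not concave.

## Appendix

*Proof of Lemma 3:* The equation $K'h=0$ says that $K'_{ii}h_i=\sum_{j\ne i}|K'_{ij}|h_j$. Hence, for every vector $v$, we have the standard graph Laplacian identity

$$v^TK'v=\sum_{i<j}|K'_{ij}|\,h_ih_j\Big(\frac{v_i}{h_i}-\frac{v_j}{h_j}\Big)^2\ge0.$$

So $K'$ is the Gram matrix of vectors $\phi_i$, and $\sum_ih_i\phi_i=0$. Define $w_i=\sqrt{K'_{ii}}$ and $g_i=\phi_i/w_i$.

Let $c$ be positive on $\Gamma'$ and zero elsewhere. For small $\varepsilon>0$,

$$\|c-\varepsilon h\|_1=\|c\|_1-\varepsilon\|h_{\Gamma'}\|_1+\varepsilon\|h_{\overline{\Gamma'}}\|_1=\|c\|_1.$$

The distinct vectors $Wc$ and $W(c-\varepsilon h)$ represent the same signal at the same cost, so the instance fails.

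For the second statement, place this dictionary and the given one in orthogonal subspaces. Take their union, with support $\Gamma'$. The failure persists. At each integer, the Weighted Babel function of the union is the larger of the two functions, namely $\mu_1^w$. The smallest squared weight is $\tau$ on $\Gamma'$ and $\sigma$ overall. ∎
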